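# The Price of Average Pooling in Two-Layer Convolutional Kernels: an Exponential Separation from Gaussian Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional kernels have been observed to be much more accurate with Gaussian pooling than with average pooling, and repeated averaging has been proposed as a remedy. We show that the shape of the filter can change the sample complexity exponentially. Our target is a basic translation invariant, the modulus of one Fourier coefficient. With Gaussian pooling, a two-layer convolutional kernel learns it from $n$ samples at a rate $n^{-c}$. With $L$ consecutive average pooling steps and polynomially bounded hyperparameters, the best rate is of exact order $(\log n)^{-(4L+2)}$. The lower bound holds for all windows, strides, second-layer patch shapes and final pooling filters, and for all first-layer features with a bounded receptive field. For a single average pooling step and exponential patch kernels, a logarithmic lower bound holds for every ridge parameter, including interpolation.

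## 1 Introduction

Pooling is one of the few architectural choices whose statistical effect can be quantified. Bietti (2022) described the reproducing kernel Hilbert space (RKHS) of two-layer convolutional kernels, and derived gains from pooling that are polynomial in the signal size $N$. These gains depend on the filter through its autocorrelations. In the fast one-layer rates they depend only on its $\ell^2$ norm, which the flat filter minimizes among normalized filters with a given support.

The experiments of the same paper point the other way. Replacing Gaussian filters by flat ones lowers the Cifar10 accuracy of a two-layer kernel from 88.3% to 75.9% (Bietti, 2022, Appendix B). Two remedies are suggested there: placing more convolutional layers before the pooling, and applying several average pooling layers in a row.

In this work we ask how large the gap between the two filters can be, and how much of it these remedies recover. We use the data model and the kernels of that paper. Our target depends on one Fourier mode. This mode is an eigenvector of every convolution, and a suitable flat filter passes it with constant gain. The difficulty comes from the other modes, which a flat filter suppresses too slowly.

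Our contributions are as follows.

- We prove an approximation lower bound that is uniform over two-layer architectures with $L$ average pooling steps, and match it up to constants. Each additional step gains exactly four powers of $\log n$. A fixed number of additional local layers before the pooling gains at most a constant.
- We show that Gaussian pooling gives the rate $\exp(-c(\log n)^{2/3})$ at any fixed width relative to the signal, and a polynomial rate when the width is tuned.
- For plain average pooling and exponential patch kernels, we remove all restrictions on the ridge parameter. Kernel ridge regression then misses an accuracy of order $N^{-6}$ with $\exp(c\sqrt N)$ samples, while $\mathrm{poly}(N)$ samples suffice with Gaussian pooling.

**Related work.** The kernels we study come from Mairal (2016). Mei et al. (2021), Favero et al. (2021) and Misiakiewicz & Mei (2022) quantify the benefits of locality and pooling for one layer, where the gains from pooling are at most of order $N$. Scetbon & Harchaoui (2020), Geifman et al. (2022) and Cagnetta et al. (2023) analyze spectra of deeper kernels. Smooth filters have also been studied for stability and anti-aliasing (Bietti & Mairal, 2019; Zhang, 2019). To our knowledge, no superpolynomial statistical separation between Gaussian and average pooling was known.

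A pooled signal has an anisotropic covariance. Wortsman & Loureiro (2025) and Rizzi et al. (2026) study kernel regression under power-law covariances, for given kernels, whereas our lower bound is uniform over kernels and architectures. Logarithmic rates caused by small ball probabilities are classical in functional regression (Mas, 2012), where they concern large classes of targets. Here there is a single target, depending on two coordinates. Logarithmic approximation rates are also known for Gaussian kernels of fixed bandwidth (Smale & Zhou, 2003). That obstruction disappears when the bandwidth is tuned, and ours does not.

Our main estimate uses the classical symmetrization of characteristic functions, finite differences in the spirit of Weyl, and the coloring argument of Janson (2004).

## 2 Two-Layer Convolutional Kernels

In this section we fix the data model and the class of architectures.

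**Data and target.** Let $\Omega=\mathbb Z/N\mathbb Z$. As in Bietti (2022, Appendix F), the entries $x_u$, $u\in\Omega$, are independent and uniform on $\mathbb S^{d-1}$, with $d\ge2$. Let $g(z)$ be $\sqrt d$ times the first coordinate of $z$, and set
$$X=\sqrt{\tfrac2N}\sum_{u\in\Omega}\Big(\cos\tfrac{2\pi u}N,\ \sin\tfrac{2\pi u}N\Big)g(x_u)\in\mathbb R^2,\qquad f^*(x)=|X|.$$
The target $f^*$ is translation invariant, and $\|f^*\|_{L^2}^2=2$.

**First layer and patches.** Let $\varphi$ be any measurable map from $(\mathbb S^{d-1})^q$ to the unit ball of a separable Hilbert space $\mathcal H$. It may represent several convolutional layers with total receptive field $q$. Given a filter $h\ge0$ with $\|h\|_1=1$ and a nonempty set $S\subset\Omega$, define
$$z_p(x)=\sum_u h[p-u]\,\varphi(x_u,\dots,x_{u+q-1}),\qquad Z_v(x)=|S|^{-1/2}\big(z_{v+p}(x)\big)_{p\in S}.$$
Note that $\|Z_v\|\le1$.

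**Second layer.** Let $\kappa(s)=\sum_{j\ge0}b_js^j$ with $b_j\ge0$ and $\kappa(1)=1$. Let $H$ be a positive semidefinite matrix whose entries are nonnegative and sum to one. We consider
$$K(x,x')=\sum_{v,v'}H[v,v']\,k_2\big(Z_v(x),Z_{v'}(x')\big),\qquad k_2(Z,Z')=\|Z\|\|Z'\|\,\kappa\Big(\frac{\langle Z,Z'\rangle}{\|Z\|\|Z'\|}\Big). \tag{1}$$
A second pooling operator $A_2$ corresponds to $H\propto A_2^*A_2$. A first-layer stride $s$ corresponds to taking $S$ and $H$ supported on multiples of $s$. Thus (1) contains the homogeneous two-layer kernels of Bietti (2022), up to a scalar factor between $1$ and $N^2$. We write $\mathcal H_K$ for the RKHS and $\|\cdot\|_K$ for its norm.

An *Exp-Exp kernel* has $q=1$, first-layer kernel $k_1(z,z')=e^{\alpha_1(\langle z,z'\rangle-1)}$, and $\kappa(s)=e^{\alpha_2(s-1)}$. We fix an exponent $A\ge6$, and call such a kernel *admissible* at sample size $n$ if $\alpha_1,\alpha_2\in[n^{-A},n^A]$.

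**Pooling filters.** An *average pooling filter of order $L\ge1$* is a convolution
$$h=h^{(1)}*\dots*h^{(L)},\qquad h^{(i)}=\frac1{m_i}\sum_{j=0}^{m_i-1}\delta_{j\sigma_i},\qquad 1\le m_i\le N,\quad 1\le\sigma_i\le N/2 .$$
The dilations $\sigma_i$ allow downsampling between the steps. Taking $m_i=1$ removes a step. *Plain* average pooling is the case $L=\sigma_1=1$.

The periodized *Gaussian filter* with width parameter $\beta>0$ is
$$h_\beta[u]\propto\sum_{l\in\mathbb Z}e^{-\pi^2(u/N+l)^2/\beta}.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,q,L,A$, on the noise level $\tau$ introduced below, and on $\beta$ when $\beta$ is fixed.

## 3 Approximation with Average and Gaussian Pooling

In this section we determine how well $f^*$ can be approximated with a given RKHS norm. All proofs are in Appendix A.

### 3.1 A Lower Bound for Average Pooling

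**Theorem 1 (Lower bound for average pooling).** *Let $K$ be any kernel (1) whose filter $h$ is an average pooling filter of order $L$. Let $f\in\mathcal H_K$ and $\Lambda\ge\log\big(3+\|f\|_K+\kappa'(1)\big)$. If $N\ge C\Lambda$, then*
$$\|f-f^*\|_{L^2}^2\ge c\,\Lambda^{-(4L+2)}.$$

The quantity $\kappa'(1)$ equals $\alpha_2$ for the exponential kernel, $j$ for $\kappa(s)=s^j$, and $1$ for the ReLU arc-cosine kernel. The constants do not depend on $\varphi$, $S$, $H$, the windows or the dilations. In particular, if $\kappa'(1)\le\mathrm{poly}(N)$, then a squared error below $cN^{-(4L+2)}$ requires a norm $e^{cN}$.

The main difficulty is uniformity, because architectures fail for opposite reasons. A large stride discards part of the relevant Fourier mode, while a small stride retains too many irrelevant ones.

The proof treats both cases at once. An $L$-th order finite difference turns an average pooling filter into one supported on at most $2^L$ short intervals, while it maps a sinusoid to a sinusoid. For a random feature of the kernel to correlate with a rapid oscillation in $X$, many independent centered Gaussians must therefore fall near prescribed nonzero values. This is unlikely whatever their variances are.

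### 3.2 Upper Bounds

Define the approximation error
$$\mathcal A_K(\lambda)=\inf_{f\in\mathcal H_K}\ \|f-f^*\|_{L^2}^2+\lambda\|f\|_K^2 .$$

**Theorem 2 (Upper bounds).** *Let $C\le N\le n$. For each row below, there is an admissible Exp-Exp kernel with the given filter, with $S=\Omega$ and without second pooling, such that $\mathcal A_K(n^{-1/2})\le Cr_n$.*

| | Filter $h$ | $r_n$ |
|---|---|---|
| (a) | average pooling of order $L$, with $m_i=\lfloor N/2\rfloor$ and $\sigma_i=1$ | $(\log n)^{-(4L+2)}$ |
| (b) | Gaussian, with any fixed $\beta$ | $\exp(-c(\log n)^{2/3})$ |
| (c) | Gaussian, with a suitable $\beta\asymp\log n$ | $n^{-c}$ |

Row (a) shows that the exponent in Theorem 1 is sharp. Informally, it arises as follows. The second layer acts as a Gaussian kernel in which frequency $k$ has weight $\gamma|\hat h(k)|^2$, for a tunable $\gamma$. Staying nearly constant in $D$ irrelevant coordinates of weight above one costs a norm exponential in $D$.

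If $|\hat h(k)|\approx k^{-L}$, a budget $e^D$ thus allows $\gamma\approx D^{2L}$. The same budget resolves $X$ at the scale $1/t$, where $t^2\approx\gamma D$. Rounding off the cone $|X|$ at this scale leaves a squared error $t^{-4}\approx D^{-(4L+2)}$. For a Gaussian filter, only $O(\sqrt{\log\gamma})$ coordinates have weight above one, so $\gamma$ can be far larger.

## 4 Generalization Properties

We now turn these results into learning rates.

**Learning setting.** We observe $n$ independent pairs $(x^i,y_i)$ with $\mathbb E[y|x]=f^*(x)$ and $\mathrm{Var}[y|x]\le\tau^2$. Kernel ridge regression (KRR) returns
$$\hat f_\lambda=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_i(y_i-f(x^i))^2+\lambda\|f\|_K^2,$$
where $\hat f_0$ is the limit as $\lambda\to0$. Its excess risk is $\|\hat f_\lambda-f^*\|_{L^2}^2$.

**Theorem 3 (Exact rate for average pooling).** *Let $n\ge C$ and $C\log n\le N\le n$.*

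1. *For every kernel (1) with average pooling of order $L$ and $\kappa'(1)\le n^A$, and every $\lambda\ge n^{-A}$,*
$$\mathbb E\|\hat f_\lambda-f^*\|_{L^2}^2\ge c(\log n)^{-(4L+2)}.$$
2. *For the kernels of Theorem 2 and $\lambda=n^{-1/2}$, we have $\mathbb E\|\hat f_\lambda-f^*\|_{L^2}^2\le Cr_n$.*

The best rate in this class is therefore of order $(\log n)^{-6}$ with one average pooling step, $(\log n)^{-10}$ with two, and so on. Gaussian pooling of fixed relative width is faster than all of these.

**Arbitrary regularization.** A norm lower bound does not by itself exclude learning with a much smaller ridge parameter. The next result does so for plain average pooling, at some cost in the exponent.

**Theorem 4 (Lower bound for every ridge parameter).** *Let $n\ge C$ and $C\log^2n\le N\le n$. Let $K$ be an admissible Exp-Exp kernel with plain average pooling, with any window, $S$ and $H$. With probability at least $1-C/n$,*
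$$\inf_{\lambda\ge0}\|\hat f_\lambda-f^*\|_{L^2}^2\ge c(\log n)^{-12}.$$

Hence the excess risk stays above $cN^{-6}$ for all $N\le n\le e^{c\sqrt N}$. By Theorem 3, Gaussian pooling goes below this level with $n=N^{C}$.

## 5 Discussion and Concluding Remarks

Once a nonlinear layer follows the pooling, the shape of the filter can have an exponential effect on sample complexity. No fixed number of consecutive averaging steps removes this effect.

Our example concerns pooling at a scale comparable to the wavelength of the target. A filter of bounded support, such as a short truncated Gaussian, can be absorbed into $\varphi$ and is then subject to Theorem 1. We therefore do not claim that this mechanism accounts for the Cifar10 figures.

Two questions remain open. Theorem 1 does not cover several large-scale pooling stages that are each followed by a nonlinear layer. We also do not know the sharp exponent in Theorem 4, or its analogue for $L\ge2$.

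## A Proofs

### A.1 A Test Function

Let $\Phi(a)=\mathbb Ee^{iag(x_0)}$, a normalized Bessel function. It equals $1-a^2/2+O(a^4)$ near zero, has modulus less than one for $a\neq0$, and is $O(|a|^{-(d-1)/2})$ at infinity. Therefore
$$|\Phi(a)|\le(1+ca^2)^{-1/4},\qquad 1-|\Phi(a)|^2\ge c\min(1,a^2). \tag{2}$$

For $\omega\in\mathbb R^2$ we write
$$\omega\cdot X=\sum_ua_ug(x_u),\qquad a_u=|\omega|\sqrt{2/N}\cos(2\pi u/N-\arg\omega).$$
For $N\ge C$, a sinusoid of this frequency has modulus at least half its amplitude on at least $N/2$ sites. Hence
$$|\mathbb Ee^{i\omega\cdot X}|\le(1+c|\omega|^2/N)^{-N/8}.$$
This bound decreases with $N$ and is integrable for $N>8$. By the central limit theorem, dominated convergence and Fourier inversion, $X$ has a density $p_N$ that converges uniformly to the standard Gaussian density. In particular $p_N\le C$ for $N\ge C$.

We will also use the following identity, which is checked in polar coordinates:
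$$|Y|=\frac1{2\pi}\int_{\mathbb R^2}\frac{1-\cos(\omega\cdot Y)}{|\omega|^3}\,d\omega,\qquad Y\in\mathbb R^2. \tag{3}$$

Fix a smooth even probability density $\varrho$ supported on $\{1\le|\omega|\le2\}$. Define
$$\psi^\circ(Y)=-\int\varrho(\omega)e^{i\omega\cdot Y}d\omega,\qquad \psi_t(x)=t\,\psi^\circ(tX).$$

**Lemma 5.** *For $t,N\ge C$, we have $|\psi_t|\le t$, $\|\psi_t\|_{L^2}\le C$ and $\langle\psi_t,f^*\rangle_{L^2}\ge ct^{-2}$.*

*Proof.* The function $\psi^\circ$ is real, Schwartz, bounded by one, and has integral zero. This gives the first claim, and the second follows from $p_N\le C$. Next,
$$t^2\langle\psi_t,f^*\rangle_{L^2}=\int\psi^\circ(Y)|Y|\,p_N(Y/t)\,dY\ \longrightarrow\ \frac1{2\pi}\int\psi^\circ(Y)|Y|\,dY$$
as $\min(t,N)\to\infty$. By (3) and Fourier inversion, the limit equals $\int\varrho(\omega)|\omega|^{-3}d\omega>0$. ∎

### A.2 The Main Estimate

Let $|y|_{\mathbb T}$ be the distance from $y$ to $2\pi\mathbb Z$. It satisfies the triangle inequality, and
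$$\tfrac2{\pi^2}|y|_{\mathbb T}^2\le1-\cos y\le\tfrac12|y|_{\mathbb T}^2 .$$

**Lemma 6.** *Let $Y$ be a centered Gaussian variable of any variance, possibly zero. For $s>0$ and $|b|_{\mathbb T}>0$,*
$$\mathbb E\exp(-s|b+Y|_{\mathbb T}^2)\le\frac3{\sqrt s\,|b|_{\mathbb T}}.$$

*Proof.* We may assume $|b|=|b|_{\mathbb T}\le\pi$. We first show that $\mathbb P(|b+Y|_{\mathbb T}\le\epsilon)\le3\epsilon/|b|$. This is trivial for $\epsilon\ge|b|/3$.

Otherwise, the set $\{y:|b+y|_{\mathbb T}\le\epsilon\}$ avoids $[-|b|/2,|b|/2]$ and has measure $2\epsilon$ per period. Under the uniform law on $[-r,r]$, it has probability zero if $r\le|b|/2$. For larger $r$ its probability is at most $\epsilon/\pi+\epsilon/r\le3\epsilon/|b|$. The law of $Y$ is a mixture of such uniform laws, so the bound holds for $Y$.

Now integrate this bound with $\epsilon=\sqrt{\log(1/v)/s}$ over $v\in(0,1)$. ∎

**Proposition 7 (Decorrelation).** *Let $h$ be an average pooling filter of order $L$, and let $Z=Z_v$ for some $v$. Suppose that $D\ge1$, $N\ge CD$ and $|\omega|^2\ge CD^{2L+1}$. Then, for every $\rho>0$ and independent signals $x,x'$,*
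$$\mathbb E\Big[e^{i\omega\cdot(X(x)-X(x'))}\,e^{-\|Z(x)-Z(x')\|^2/(2\rho^2)}\Big]\le e^{-D}.$$

*Proof.* Translating $S$, we take $v=0$. By projection and dominated convergence, we may assume that $\mathcal H$ is finite-dimensional. Let $w=(w_p)_{p\in S}$ be a standard Gaussian vector in $\mathcal H^S$. The left side equals $\mathbb E_w|\mathbb E_xe^{iF}|^2$, where
$$F=\omega\cdot X+\langle w,Z\rangle/\rho .$$

*Step 1: symmetrization.* Let $\zeta$ consist of a window of $2q-1$ independent entries, together with an independent replacement for its central entry. Center this window at $u$, and let $\Theta_u(\zeta)$ be the change in $F$ caused by the replacement. Then
$$\Theta_u(\zeta)=a_uG(\zeta)+\sum_{j=0}^{q-1}\sum_{p\in S}h[p-u+j]\,\langle w_p,e_j(\zeta)\rangle . \tag{4}$$
Here $G$ is the change in $g$, and $e_j$ is the change in the feature of the patch starting $j$ sites before the center, divided by $\rho|S|^{1/2}$. Neither depends on $u$.

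Let $U\subset\Omega$ be a set of sites with pairwise disjoint windows. Given the entries outside $U$, the variable $F$ is a constant plus a sum of independent terms, one for each $u\in U$. Conditional Jensen's inequality and the independence of the windows give
$$|\mathbb E_xe^{iF}|^2\le\prod_{u\in U}\mathbb E_\zeta\cos\Theta_u(\zeta).$$
Each factor is the mean of a squared modulus of a characteristic function, so it lies in $[0,1]$.

Greedy coloring partitions $\Omega$ into at most $4q$ such sets $U$. Taking the geometric mean of the corresponding bounds,
$$|\mathbb E_xe^{iF}|^2\le\exp\Big(-c\,\mathbb E_\zeta\sum_{u\in\Omega}|\Theta_u(\zeta)|_{\mathbb T}^2\Big). \tag{5}$$

*Step 2: finite differences.* Let $\ell=\lfloor c_0N/D\rfloor$, where $c_0\le1/4$ is chosen in Step 4. We then take the constant in $N\ge CD$ large enough that $\ell\ge q$. The constants in Steps 2 and 3 do not depend on $c_0$.

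Let $\ell_i$ be the least multiple of $\sigma_i$ that is at least $\ell$. Then $\ell\le\ell_i\le N/2$ and $\ell_i-\sigma_i<\ell$. Let $\Delta$ be the composition of the $L$ maps $(\Theta_u)_u\mapsto(\Theta_u-\Theta_{u+\ell_i})_u$. It is a sum of $2^L$ signed translations, so
$$\sum_u|(\Delta\Theta)_u|_{\mathbb T}^2\le4^L\sum_u|\Theta_u|_{\mathbb T}^2. \tag{6}$$

Applying $\Delta$ to (4) replaces each factor $h^{(i)}$ of $h$ by
$$(\delta_0-\delta_{\ell_i})*h^{(i)}=\frac1{m_i}(\delta_0-\delta_{m_i\sigma_i})*(\delta_0+\delta_{\sigma_i}+\dots+\delta_{\ell_i-\sigma_i}).$$
This is supported on two intervals of at most $\ell$ sites. Hence
$$(\Delta\Theta)_u=B_u+Y_u,\qquad B_u=(\Delta a)_u\,G(\zeta),$$
where, for fixed $\zeta$, the variable $Y_u$ is a linear function of $\{w_p:p\in u+T\}$. The set $T$ is a union of $2^L$ intervals of at most $(L+1)\ell$ sites.

It follows that $|T-T|\le\nu:=2\cdot4^L(L+1)\ell$. Greedy coloring partitions $\Omega$ into $\nu$ classes, some possibly empty, within which the sets $u+T$ are disjoint. For fixed $\zeta$, the $Y_u$ in one class are independent centered Gaussians.

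*Step 3: many $B_u$ are far from $2\pi\mathbb Z$.* The sequence $\Delta a$ is a sinusoid of the same frequency as $a$, with amplitude
$$|\omega|\sqrt{2/N}\prod_i2\sin(\pi\ell_i/N)\ \ge\ |\omega|N^{-1/2}(\ell/N)^L.$$

For real $b\ne0$, the variable $|bG|_{\mathbb T}^2/\min(1,b^2)$ is bounded by $C$. Its mean is at least $c$, by (2) and the inequality $\mathbb E|bG|_{\mathbb T}^2\ge2(1-|\Phi(b)|^2)$. It therefore exceeds a positive constant with constant probability.

Call $u$ *good* for $\zeta$ if
$$|B_u|_{\mathbb T}\ge\epsilon:=c\min\big(1,|\omega|N^{-1/2}(\ell/N)^L\big).$$
For $c$ small, at least $N/2$ sites are each good with constant probability. The number of good sites is at most $N$, and its mean is at least a constant times $N$. So for some constant $c_1>0$, the event $\mathcal E$ that at least $c_1N$ sites are good has probability at least $c_1$. This event does not depend on $w$.

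*Step 4: integration over $w$.* By (5), (6) and Jensen's inequality, there is a constant $c_2>0$ such that
$$|\mathbb E_xe^{iF}|^2\le\mathbb E_\zeta\Big[\exp\Big(-c_2\sum_u|B_u+Y_u|_{\mathbb T}^2\Big)\,\Big|\,\mathcal E\Big].$$
Fix $\zeta\in\mathcal E$. We use Hölder's inequality across the $\nu$ classes, independence within each class, and Lemma 6 at the good sites:
$$\mathbb E_we^{-c_2\sum_u|B_u+Y_u|_{\mathbb T}^2}\le\prod_u\Big(\mathbb E_we^{-c_2\nu|B_u+Y_u|_{\mathbb T}^2}\Big)^{1/\nu}\le\min\Big(1,\frac3{\epsilon\sqrt{c_2\nu}}\Big)^{c_1N/\nu}.$$

Choose $c_0$ so that $c_1N/\nu\ge D$. Since $\ell\ge c_0N/(2D)$,
$$\nu\epsilon^2\ge c\min\big(\ell,\ |\omega|^2(\ell/N)^{2L+1}\big)\ge c\min\big(N/D,\ |\omega|^2/D^{2L+1}\big).$$
If the constant $C$ in the hypotheses is large enough, the base $3/(\epsilon\sqrt{c_2\nu})$ is at most $1/e$. ∎

### A.3 Proof of Theorem 1 (lower bound for average pooling)

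Let $D=C_1\Lambda$ with $C_1$ large, and let $t^2=CD^{2L+1}$ with $C$ as in Proposition 7. We first transfer that proposition from Gaussian kernels to $k_2$.

Write $\hat Z=Z/\|Z\|$ and $P_j(r)=e^{-r^2/2}r^j/\sqrt{j!}$. The kernel $e^{-\|Z-Z'\|^2/2}$ has the feature map $(R_j)_{j\ge0}$, and $k_2$ has the feature map $(\sqrt{b_j}\Psi_j)_{j\ge0}$, where
$$R_j(Z)=P_j(\|Z\|)\hat Z^{\otimes j},\qquad \Psi_j(Z)=\|Z\|\hat Z^{\otimes j}.$$
Both are extended by continuity at $Z=0$.

The function $-\psi_t/t$ is an average of characters $e^{i\omega\cdot X}$ with $|\omega|\ge t$. For $Z=Z_v$, Proposition 7 therefore gives
$$\|\mathbb E[\psi_tR_j(Z/\rho)]\|\le te^{-D/2}\qquad\text{for all }j\ge0,\ \rho>0. \tag{7}$$
Letting $\rho\to\infty$ with $j=0$ also gives $|\mathbb E\psi_t|\le te^{-D/2}$. Put $\rho_0=e^{D/4}$.

*The case $j\ge2$.* A change of variables gives
$$I_j\Psi_j(Z)=\int_0^\infty R_j(Z/\rho)\,d\rho,\qquad I_j=\int_0^\infty P_j(r)r^{-2}dr.$$
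By Stirling's formula, $P_j\ge cj^{-1/4}$ on $[\sqrt j,\sqrt j+1]$, so $I_j\ge cj^{-5/4}$. For $\rho\le\rho_0$ we use (7). For $\rho>\rho_0$ we use $P_j(r)\le\min(1,r^j)\le r^2$, together with $\|Z\|\le1$ and $|\psi_t|\le t$. This yields
$$I_j\|\mathbb E[\psi_t\Psi_j(Z)]\|\le t\big(\rho_0e^{-D/2}+\rho_0^{-1}\big)=2te^{-D/4}.$$

*The cases $j=0,1$.* For $j=0$, the same argument applies with $1-P_0$ in place of $P_j$. For $j=1$, use (7) and $\|Z-\rho_0R_1(Z/\rho_0)\|\le\rho_0^{-2}$. In both cases $\|\mathbb E[\psi_t\Psi_j(Z)]\|\le Cte^{-D/4}$.

We also have the trivial bound $\|\mathbb E[\psi_t\Psi_j(Z)]\|\le t$. Since $\min(1,y)^2\le y^{4/5}$, we obtain for all $j$
$$\|\mathbb E[\psi_t\Psi_j(Z)]\|^2\le Ct^2(1+j)e^{-D/5}.$$
Sum this against $b_j$, and apply the Cauchy–Schwarz inequality to each term of (1):
$$\mathbb E[\psi_t(x)\psi_t(x')K(x,x')]\le Ct^2(1+\kappa'(1))e^{-D/5}.$$

By the reproducing property, $|\langle\psi_t,f\rangle_{L^2}|\le Ct\,e^{3\Lambda/2-D/10}$. For $C_1$ large, this is at most half of the bound $ct^{-2}$ in Lemma 5. Thus
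$$C\|f-f^*\|_{L^2}\ge\langle\psi_t,f^*-f\rangle_{L^2}\ge ct^{-2}.$$
Since $t^4\asymp\Lambda^{4L+2}$, the theorem follows. ∎

### A.4 Proof of Theorem 2 (upper bounds)

*Step 1: reduction to a Gaussian kernel.* For $1\le\gamma\le n$, let
$$K_\gamma(x,x')=\exp\big(-\gamma d\,\|h*(x-x')\|^2/2\big).$$
Take $S=\Omega$, $H=I/N$, $\alpha_1=n^{-3}$ and $\alpha_2=\gamma dNn^3$. This kernel is admissible, and $K(x,x')=k_2(Z,Z')$ with $Z=Z_0(x)$ and $Z'=Z_0(x')$.

The product $\langle Z,Z'\rangle$ is a convex combination of values of $k_1$. Expanding in $\alpha_1$,
$$\langle Z,Z'\rangle=1+\alpha_1\big(N^{-1}\langle h*x,h*x'\rangle-1\big)+O(\alpha_1^2).$$
Hence $\|Z\|=1+O(\alpha_1)$ and
$$\langle\hat Z,\hat Z'\rangle-1=-\alpha_1\|h*(x-x')\|^2/(2N)+O(\alpha_1^2).$$
The exponential is 1-Lipschitz on $(-\infty,0]$, so $|K-K_\gamma|\le C/n\le\lambda:=n^{-1/2}$.

The integral operators therefore satisfy $T_{K_\gamma}+\lambda\preceq2(T_K+\lambda)$. Since $\mathcal A_K(\lambda)=\lambda\langle f^*,(T_K+\lambda)^{-1}f^*\rangle_{L^2}$, we get $\mathcal A_K(\lambda)\le2\mathcal A_{K_\gamma}(\lambda)$. It now suffices to find $F$ such that
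$$\|F\|_{K_\gamma}^2\le n^{1/4},\qquad\|F-f^*\|_{L^2}^2\le Cr_n. \tag{8}$$

Let $(\xi_j)$ be the real orthonormal Fourier coordinates of $\sqrt d\,x\in\mathbb R^{Nd}$, and let $k_j\in[0,N/2]$ be their frequencies. Each frequency carries at most $2d$ coordinates, and two of the coordinates form $X$. Put $\hat h(k)=\sum_uh[u]e^{-2\pi iku/N}$ and $\eta_j=\sqrt\gamma\,|\hat h(k_j)|\,\xi_j$. Then $K_\gamma=e^{-|\eta-\eta'|^2/2}$. We call $\gamma|\hat h(k_j)|^2$ the *weight* of coordinate $j$.

We have $\mathbb E\xi_j^2=1$. By Hoeffding's inequality, all unit linear forms in $\xi$ are uniformly subgaussian. By a net argument, any $m$ of the coordinates have squared length at most $C(m+\log t)$ with probability at least $1-t^{-9}$, for $t\ge2$.

We construct $F$ in the Gaussian RKHS on the whole $\eta$-space. There, norms of products over disjoint blocks of coordinates multiply, and restriction to the data domain does not increase the norm. On $\mathbb R^m$, the function $\eta\mapsto\mathbb E_{w\sim\mathcal N(0,I)}[\vartheta(w)e^{iw\cdot\eta}]$ has squared norm $\mathbb E|\vartheta(w)|^2$. Gaussian integration gives
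$$\|e^{-b|\eta|^2/2}\|^2=(1-|1-b|^2)^{-m/2},\qquad \|e^{iw_0\cdot\eta-a|\eta|^2/2}\|^2\le a^{-m/2}e^{|w_0|^2}, \tag{9}$$
for complex $b$ with $|1-b|<1$, and for $0<a\le1$.

*Step 2: the two relevant coordinates.* Let $t\ge C$, and suppose that $\gamma_1:=\gamma|\hat h(1)|^2\ge1$. Define
$$f_t(X)=\frac1t+\frac1{2\pi}\int_{t^{-4}\le|\omega|\le t}\frac{1-\cos(\omega\cdot X)}{|\omega|^3}\,d\omega .$$
By (3), the difference $|X|-f_t(X)$ is the sum of a term in $[0,t^{-4}|X|^2]$ and of
$$-\frac1{2\pi}\int_{|\omega|>t}\cos(\omega\cdot X)|\omega|^{-3}d\omega .$$
Plancherel's identity and $p_N\le C$ give $\|f^*-f_t\|_{L^2}^2\le Ct^{-4}$. Also $0\le f_t\le1+|X|$.

Let $\chi$ be a function of the other coordinates with
$$0\le\chi\le1,\qquad\mathbb E(1-\chi)\le Ct^{-8}, \tag{10}$$
and set $F=f_t(X)\,e^{-t^{-4}|X|^2/2}\,\chi$. The moments of $X$ are bounded, so the Cauchy–Schwarz inequality gives $\|F-f_t\|_{L^2}^2\le Ct^{-4}$.

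The function $f_t$ is a superposition of characters with $|\omega|\le t$, of total mass at most $3t^4$. Applying (9) with $w_0=\omega/\sqrt{\gamma_1}$ and $a=t^{-4}/\gamma_1$, we conclude that
$$\|F-f^*\|_{L^2}^2\le Ct^{-4},\qquad \log\|F\|^2\le C\log(t\gamma)+t^2/\gamma_1+\log\|\chi\|^2. \tag{11}$$

*Step 3: functions close to one.* We build $\chi$ as a product over blocks of two types.

A *regular block* has $m$ coordinates, all of weight at most $\Gamma$. Choose $a\in(0,1]$ with $a\Gamma\le C$. Let $J=\lceil C'(a\Gamma m+\log t)\rceil$ with $C'$ large, and put
$$\chi_0(\eta)=\sum_{j\le J}e^{-a|\eta|^2/2}\frac{(a|\eta|^2/2)^j}{j!}\in[0,1].$$
With probability at least $1-t^{-9}$ we have $a|\eta|^2\le J$. In that case, the Poisson tail bound gives $1-\chi_0\le e^{J/2}2^{-J}\le t^{-9}$. So $\mathbb E(1-\chi_0)\le2t^{-9}$.

The $j$-th summand is the coefficient of $z^j$ in $e^{-a(1-z)|\eta|^2/2}$. Cauchy's formula on the circle $|z|=\theta\le1/2$ and (9) give
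$$\|\chi_0\|\le2\theta^{-J}\big(1-(1-a+a\theta)^2\big)^{-m/4}. \tag{12}$$

A *tail block* has total weight at most $Ct^{-9}$. Here we take $\chi_0=e^{-|\eta|^2/2}$. It has norm one and satisfies $\mathbb E(1-\chi_0)\le Ct^{-9}$.

Any product over $O(\log t)$ blocks of these types satisfies (10).

*Step 4: average pooling.* In row (a), $|\hat h(k)|\le C(k+1)^{-L}$ and $|\hat h(1)|\ge c$. For $D\ge C$, take $\gamma=D^{2L}$ and $t^2=D^{2L+1}$, so that $t^2/\gamma_1\le CD$.

For $i\ge0$, let block $i$ consist of the coordinates other than $X$ with $2^i\le k_j+1<2^{i+1}$. Put $s_i=D/2^i$. This block has $m\le C2^i$ and $\Gamma=Cs_i^{2L}$.

- If $s_i\ge1$, take $a=s_i^{-2L}$ and $\theta=1/2$. Then (12) gives $\log\|\chi_0\|\le C\big(Ds_i^{-1}\log(2s_i)+\log t\big)$.
- If $t^{-10}\le s_i<1$, take $a=1$ and $\theta=s_i/2$. Then $J\le C(Ds_i+\log t)$, and (12) gives $\log\|\chi_0\|\le C\big(Ds_i\log(2/s_i)+\log^2t\big)$.
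- The remaining blocks have total weight at most $C\sum_iDs_i\le CDt^{-10}\le Ct^{-9}$. We merge them into a tail block.

The $s_i$ form a geometric sequence, so $\log\|\chi\|\le C(D+\log^3t)\le CD$. By (11), $\log\|F\|^2\le CD$. Taking $D=c\log n$ proves (8).

*Step 5: Gaussian pooling.* By Poisson summation,
$$\hat h_\beta(k)=\frac{\sum_{l\in\mathbb Z}e^{-\beta(k+lN)^2}}{\sum_{l\in\mathbb Z}e^{-\beta(lN)^2}}\asymp e^{-\beta k^2}\qquad(0\le k\le N/2),$$
uniformly for $\beta$ bounded away from zero. Take $\gamma=t^2e^{2\beta}$, so that $\gamma_1\asymp t^2$.

For an integer $k_0\ge1$, place the coordinates other than $X$ with $k_j\le k_0$ in one regular block, with $\Gamma=\gamma$, $a=1/\gamma$ and $\theta=1/2$. The remaining coordinates have total weight at most $C\gamma e^{-2\beta(k_0+1)^2}$. If this is $O(t^{-9})$, they form a tail block, and (11) and (12) give
$$\log\|F\|^2\le Ck_0\log\gamma .$$

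For fixed $\beta$, we may take $k_0=\lceil C\sqrt{\log t}\rceil$. Then $\log\|F\|^2\le C(\log t)^{3/2}$, and the choice $\log t=c(\log n)^{2/3}$ proves row (b).

For row (c), take $\beta=2\log t$ and $k_0=1$. Then $\gamma=t^6$, the tail weight is $O(t^{-10})$, and $\log\|F\|^2\le C\log t$. Taking $t$ to be a small power of $n$ proves (8).

In all three rows, $\gamma\le n$ and $\gamma_1\ge1$ for $n\ge C$. ∎

### A.5 Proof of Theorem 3 (exact rate for average pooling)

Comparing $\hat f_\lambda$ with the zero function gives $\mathbb E\|\hat f_\lambda\|_K^2\le(2+\tau^2)/\lambda\le Cn^A$. By Markov's inequality, Theorem 1 applies with $\Lambda=C\log n$ on an event of probability at least $1/2$. This proves the first part.

For the second part we use Bach (2021, Proposition 7.2), in the form quoted in the proof of Theorem 8 of Bietti (2022). If $K(x,x)\le1$, $\lambda\le1$ and $n\ge\frac5\lambda(1+\log\frac1\lambda)$, then
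$$\mathbb E\|\hat f_\lambda-f^*\|_{L^2}^2\le\frac{16\tau^2}n\mathrm{Tr}\big(T_K(T_K+\lambda)^{-1}\big)+16\mathcal A_K(\lambda)+\frac{24}{n^2}\|f^*\|_\infty^2.$$
The trace is at most $1/\lambda$, and $\|f^*\|_\infty^2\le dN\le dn$. With $\lambda=n^{-1/2}$, the claim follows from Theorem 2. ∎

### A.6 Proof of Theorem 4 (lower bound for every ridge parameter)

Let $m$ be the window length, and let $M=\lceil C_0\log n\rceil$ with $C_0$ large. If a patch contains few distinct windows, the whole RKHS is far from $f^*$. Otherwise, the kernel matrix is well enough conditioned for Theorem 1 to apply.

*Case 1: $m=N$ or $|S|<3M$.* Choose $6M$ disjoint intervals of $2\ell$ sites, where $\ell=\lfloor N/(12M)\rfloor\ge M$. For each such interval $I$, consider the transpositions $x_u\leftrightarrow x_{u+\ell}$ with $u$ in the first half of $I$. Let $E_I$ average a function over the group they generate. The $E_I$ are commuting orthogonal projections of $L^2$. Set $\Pi=\prod_I(\mathrm{Id}-E_I)$.

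For each $v$, the windows that define $Z_v$ have fewer than $6M$ boundaries in total. Some interval $I$ thus contains none, and $E_I$ fixes every function of $Z_v$. Each $f\in\mathcal H_K$ is a sum over $v$ of bounded functions of $Z_v$. Hence $\Pi f=0$.

Let $t=M^3$ and $|\omega|\ge t$. With $u$ ranging over the first half of $I$, (2) gives
$$\|E_Ie^{i\omega\cdot X}\|_{L^2}^2=\prod_u\frac{1+|\Phi(a_u-a_{u+\ell})|^2}2\le\exp\Big(-c\sum_u\min\big(1,(a_u-a_{u+\ell})^2\big)\Big).$$
The sinusoid $a_u-a_{u+\ell}$ has amplitude at least $tN^{-1/2}\ell/N$. At least half of the $\ell$ sites are at distance at least $\ell/8$ from its zeros. At these sites, its modulus is at least $ctN^{-1/2}(\ell/N)^2$. The sum is therefore at least $c\min(\ell,t^2(\ell/N)^5)\ge cM$.

It follows that
$$\|\psi_t-\Pi\psi_t\|_{L^2}\le\sum_I\|E_I\psi_t\|_{L^2}\le6Mte^{-cM}.$$
By Lemma 5, for $n\ge C$ and every $f\in\mathcal H_K$,
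$$C\|f-f^*\|_{L^2}\ge\langle\Pi\psi_t,f^*-f\rangle_{L^2}=\langle\Pi\psi_t,f^*\rangle_{L^2}\ge ct^{-2}.$$
So $\|f-f^*\|_{L^2}^2\ge cM^{-12}$, whatever the norm of $f$.

*Case 2: $m<N$ and $|S|\ge3M$.* We first extract $M$ well-conditioned linear features from each patch.

Let $\mathbf 1_p$ be the indicator of the window $(p-m,p]$. Its cyclic difference is $\delta_p-\delta_{p-m}$. Each pair $\{p,p-m\}$ meets at most two other such pairs, so we can select $M$ elements of $S$ whose pairs are disjoint. Let $W$ be the $M\times N$ matrix with the corresponding rows $\mathbf 1_p$. The cyclic difference has operator norm at most $2$, so $WW^\top\succeq I/2$. Define
$$U_v(x)=(WW^\top)^{-1/2}W\,\big(g(x_{v+u})\big)_{u\in\Omega}\in\mathbb R^M.$$

The function $g$ is an eigenfunction of $k_1$, with eigenvalue
$$\mu_1=e^{-\alpha_1}\mathbb E\big[\langle z,z'\rangle\sinh(\alpha_1\langle z,z'\rangle)\big]\ge c\min\big(\alpha_1,\alpha_1^{-(d-1)/2}\big)\ge n^{-C}.$$
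For $\alpha_1\le1$ the first inequality follows from $s\sinh(\alpha_1s)\ge\alpha_1s^2$. For $\alpha_1\ge1$, restrict the expectation to $\langle z,z'\rangle\ge1-1/(2\alpha_1)$.

Thus $g$ is a linear functional of $\varphi$ of norm $\mu_1^{-1/2}$. Consequently $U_v=QZ_v$ for a linear map $Q$, independent of $v$, with $\|Q\|\le n^C$.

The matrix $(WW^\top)^{-1/2}W$ has orthonormal rows. The Hanson–Wright inequality gives $|U_v(x)|^2\ge M/2$ with probability at least $1-2e^{-cM}$. For a fixed unit vector $e$, Hoeffding's inequality gives $|\langle U_v(x),e\rangle|\le\sqrt{M/8}$ with the same probability.

Write $U_{iv}=U_v(x^i)$ and $\hat U_{iv}=U_{iv}/|U_{iv}|$. For $C_0$ large, a union bound shows that with probability at least $1-1/n$,
$$|U_{iv}|\ge1,\qquad|\langle\hat U_{iv},\hat U_{i'v'}\rangle|\le\tfrac12\qquad\text{for all }v,v'\text{ and }i\ne i'. \tag{13}$$

We now bound the kernel matrix $\mathbf K=(K(x^i,x^{i'}))_{i,i'}$ from below on this event. Let $J$ be the least even integer with $2^J\ge2nN$. Let $\alpha_0=\min(1,\alpha_2)$ and
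$$k_0(Z,Z')=e^{(\alpha_2-\alpha_0)(\langle\hat Z,\hat Z'\rangle-1)}.$$
This is a positive semidefinite kernel with values in $(0,1]$ and unit diagonal. Keeping only the $J$-th Taylor term of $e^{\alpha_0(s-1)}$ and using the Schur product theorem,
$$k_2(Z,Z')\succeq b\,(\|Z\|\|Z'\|)^{1-J}\langle QZ,QZ'\rangle^Jk_0(Z,Z'),\qquad b=\frac{\alpha_0^J}{e\,J!\,\|Q\|^{2J}}\ge e^{-C\log^2n}.$$

The vector $\bar H=H\mathbf 1$ is a probability vector, and $H\succeq\bar H\bar H^\top$ by the Cauchy–Schwarz inequality. Hence $\mathbf K\succeq b\,\mathbf G$, where
$$\mathbf G_{ii'}=\sum_{v,v'}r_{iv}r_{i'v'}\langle\hat U_{iv},\hat U_{i'v'}\rangle^Jk_0\big(Z_v(x^i),Z_{v'}(x^{i'})\big),\qquad r_{iv}=\bar H_v\|Z_v(x^i)\|^{1-J}|U_{iv}|^J.$$

Put $s_i=\sum_vr_{iv}$, which is at least one. All terms of $\mathbf G_{ii}$ are nonnegative, so $\mathbf G_{ii}\ge\sum_vr_{iv}^2\ge s_i^2/N$. By (13), $|\mathbf G_{ii'}|\le2^{-J}s_is_{i'}$ for $i\ne i'$. Gershgorin's theorem, applied to the matrix $(\mathbf G_{ii'}/s_is_{i'})$, gives $\mathbf G\succeq I/(2N)$. Therefore $\lambda_{\min}(\mathbf K)\ge e^{-C\log^2n}$.

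By Markov's inequality, $\sum_iy_i^2\le n^2$ with probability at least $1-C/n$. On both events, for every $\lambda\ge0$,
$$\|\hat f_\lambda\|_K^2=y^\top(\mathbf K+n\lambda)^{-1}\mathbf K(\mathbf K+n\lambda)^{-1}y\le\frac{n^2}{\lambda_{\min}(\mathbf K)}\le e^{C\log^2n}.$$
Theorem 1 with $L=1$ and $\Lambda=C\log^2n$ now gives $\|\hat f_\lambda-f^*\|_{L^2}^2\ge c(\log n)^{-12}$. ∎
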